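# Diagnosing Runtime Confounding Without Learning a Policy: Exact Sample-Size Exponents for the Runtime Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Under runtime confounding, some variables recorded in the logs are withheld from the deployed policy. The value lost as a result is the runtime gap. We determine how many logged trajectories are needed to diagnose it when the full state is Markov and the runtime state takes $M$ values. Learning a good runtime policy takes order $M^2$ trajectories, even when the gap is zero. Testing for a zero gap takes polynomially fewer, and we find the exact exponent for every horizon, number of actions and number of confounder levels. With horizon $T$, it is $\frac32-\frac1{2(T-1)}$ if optimal actions are unique. With ties, binary actions and a binary confounder, it rises to $\frac32-\frac1{2^{T+1}-4}$. Between the testing threshold and $M^2$, a gap can be detected but its size cannot be estimated. Throughout this range we find the exponent of the largest lower confidence bound that any method can guarantee. One procedure attains all these exponents. It is valid in finite samples and needs no knowledge of the logging policy.

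## 1. Introduction

Before deploying a treatment rule without a costly or sensitive variable, an analyst wants to know whether the omission matters. In a sequential problem, this cannot be read off one decision at a time. The variable may change the best action and yet be recoverable from the patient's history. It may even be recoverable only after certain earlier treatments.

Kim, Santacatterina, Zabih and Barnatchez (2026) pose this question in their extension of runtime confounding (Coston et al., 2020) to reinforcement learning. They define the *runtime gap* $\Delta$ as the difference between the optimal values with and without the withheld variables. They test $\Delta=0$ by learning one policy of each kind and comparing the two on held-out data. Their guarantee assumes that both policies have regret $o_P(n^{-1/2})$ and that the comparison has nondegenerate variance. This leaves open whether the gap can be diagnosed without first solving the learning problem, and how much data a diagnosis requires.

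For a single decision, related questions appear in tests for qualitative interaction (Gail and Simon, 1985; Shi et al., 2019; Dukes et al., 2024). Ties among optimal actions are known to make inference nonregular (Luedtke and van der Laan, 2016), and in some linear bandits an optimal value is easier to estimate than to attain (Kong et al., 2020). For sequential problems, Lee et al. (2023) and Cai et al. (2024) study policy learning when hidden states are revealed during training. Konsta et al. (2024) and Simas (2026) study the computational problem of choosing sufficient observations in a known model. We know of no earlier minimax result for testing the sequential gap.

We work with a finite Markov state and look for direct evidence that *every* runtime policy makes a mistake. Such evidence takes the form of a tree of logged transitions that a runtime policy cannot tell apart. A single branch of the tree is found by a birthday argument, as in Dolev and Ron (2011) and Chen et al. (2024). Our lower bounds use Poisson moment matching (Wu and Yang, 2016), which Canonne et al. (2022) applied to tolerant testing of distributions. The new work lies in identifying the necessary trees, finding them in trajectories with arbitrary visitation probabilities, and proving that no other evidence appears sooner.

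The paper makes three contributions.

1. *A valid diagnostic.* We give a finite-sample lower confidence bound for $\Delta$ that needs no overlap, margin, variance or policy-learning condition (Theorem 1).
2. *Exact exponents.* Our main result determines the sample size needed to test $\Delta=0$ and the best lower confidence bound above that threshold (Theorem 2). The same test has a power guarantee polynomial in the horizon (Theorem 3).
3. *Variable collection.* A cheap set of variables that nearly closes the gap can be selected at the testing threshold. Deciding whether one candidate variable has any value can require exponent two (Theorem 5).

## 2. Problem Setting

### 2.1 Notation

We observe $n$ independent trajectories $(S_1,A_1,R_1,\dots,S_T,A_T,R_T)$ from a common law, with $T\ge2$. The state is $S_t=(X_t,U_t)$. The runtime state $X_t$ takes $M$ values, and the runtime confounder $U_t$ takes $k\ge2$ values. There are $A\ge2$ actions, and $R_t\in[0,1]$. The logging policy $\pi_b$ is unknown and may depend on the full history $H_t$.

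The class $\Pi_X$ contains all policies that use only the runtime history $(X_1,A_1,R_1,\dots,X_t)$. We write $\mu_t(s)$ and $\mu_t(s,a)$ for the logged state and state-action probabilities. A triple $(t,s,a)$ is called a *cell*.

### 2.2 Target Parameters and Identification

Let $J(\pi)=\mathbb E_\pi\sum_tR_t$. Let $\pi^\star$ maximize $J$ over all policies, and let $\pi_X^\star$ maximize it over $\Pi_X$. The target is
$$\Delta=J(\pi^\star)-J(\pi^\star_X).$$
Like Kim et al. (2026), we assume consistency and sequential ignorability given $H_t$. The trajectory law under $\pi$ is then obtained by replacing $\pi_b$ with $\pi$. Two further conditions hold throughout.

- **(M1)** *Markov full state.* The law of $(R_t,S_{t+1})$ given $(H_t,A_t)$ depends only on $(t,S_t,A_t)$. We write $P_t(s'\mid s,a)$ for the transition kernel.
- **(M2)** *Recorded rewards.* For $t<T$, $R_t$ is a function of $(X_t,A_t,X_{t+1})$.

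If rewards take boundedly many values, (M2) can be arranged by appending the last reward to the runtime state. This multiplies $M$ by a constant. Under (M2), runtime policies can be written as functions of runtime states and actions alone.

Let $Q_t^\star,V_t^\star$ be the optimal full-information value functions. Define the *disadvantage* $g_t(s,a)=V^\star_t(s)-Q_t^\star(s,a)\ge0$. Telescoping gives
$$\Delta=\min_{\pi\in\Pi_X}\mathbb E_\pi\sum_{t=1}^Tg_t(S_t,A_t).\tag{1}$$

The next two conditions are used only where stated.

- **(Ov)** *Overlap.* Every action has logging probability at least $\eta$ at every history, where $0<\eta\le1/A$.
- **(Un)** *Unique optimal actions.* At every $(t,s)$, all actions but one have $g_t(s,a)\ge g_0$, where $0<g_0\le1$.

The *general class* consists of all models satisfying (M1), (M2) and (Ov). The *unique-action class* also imposes (Un). When (Un) is not imposed, we set $g_0=1$ in formulas.

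## 3. Optimal Inference on the Runtime Gap

We replace the disadvantages in (1) by lower confidence bounds and minimize in the empirical model.

> **Algorithm 1: Lower confidence bound at level $1-\alpha$**
>
> 1. Compute the empirical initial law $\hat\mu_1$, cell counts $N_t$, mean rewards $\hat r_t$ and transition frequencies $\hat P_t$. In empty cells, set $\hat r_t=0$ and $\hat P_t=0$.
> 2. Set $\iota=\log(4nTMkA/\alpha)$ and $w_t=T\sqrt{\iota/(2N_t)}$, with $w_t=\infty$ in empty cells.
> 3. Starting from $\overline V_{T+1}=\underline V_{T+1}=0$, compute
> $$\overline Q_t=\min\{T,\hat r_t+\hat P_t\overline V_{t+1}+w_t\},\qquad \underline Q_t=\max\{0,\hat r_t+\hat P_t\underline V_{t+1}-w_t\},$$
> with $\overline V_t=\max_a\overline Q_t$ and $\underline V_t=\max_a\underline Q_t$. Put $\underline g_t=(\underline V_t-\overline Q_t)_+$.
> 4. Compute
> $$\hat D=\min_{\pi\in\Pi_X}\sum_{t=1}^T\sum_{s_{1:t}}\hat\mu_1(s_1)\Big[\prod_{j<t}\hat P_j(s_{j+1}\mid s_j,a_j)\Big]\underline g_t(s_t,a_t),\tag{2}$$
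> where $\pi$ is deterministic and $a_{1:t}$ are its actions along $s_{1:t}$.
> 5. Report $\underline\Delta=\alpha\hat D/2$. Reject $\Delta=0$ if $\hat D>0$.

Step 3 is action elimination (Even-Dar et al., 2006). Step 5 uses the downward bias of a sample-average minimum (Mak et al., 1999). For fixed $T$, backward induction over runtime histories computes (2) in polynomial time.

**Theorem 1 (Finite-sample validity).** *For every $n$ and every logging policy, $\mathbb P(\underline\Delta\le\Delta)\ge1-\alpha$. If $\Delta=0$, the test rejects with probability at most $\alpha/(2n)$. See Appendix A.1.*

### 3.1 Exact Sample-Size Exponents

Define a branching number $b$ and collision sizes $h_1,\dots,h_T$ by
$$\text{general class: } b=A,\quad h_t=\min\{k,A^{T-t+1}\};\qquad\text{unique-action class: } b=1,\quad h_t=2.$$
Put $h_{T+1}=1$. For $0<\ell\le1$, let
$$\Gamma(\ell)=\sum_{t=1}^{T-1}b^t(h_{t+1}\ell-1)_+,\qquad \psi(\ell)=\Gamma(\ell)+\sum_{t=1}^{T-1}\min\{(h_{t+1}-1)\ell,\ 1-\ell\}.$$
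Let $\ell^\star\in(0,1]$ be the unique solution of $\Gamma(\ell^\star)=1$.

We call two hypotheses *indistinguishable* if, for every test, the worst-case type I and type II errors sum to at least $1-o(1)$.

**Theorem 2 (Exact exponents).** *Fix either class and the constants $T,k,A,\eta,g_0,\alpha$. Fix $\epsilon\in(0,1/k)$, $\delta>0$ and $\ell\in(0,1)$. Let $M\to\infty$ with $n=M^{2-\ell+o(1)}$.*

*(a) If $\ell<\ell^\star$, then uniformly over models with $\Delta\ge\epsilon$,*
$$\mathbb P\big(\underline\Delta\ge M^{-\psi(\ell)-\delta}\big)\to1.$$

*(b) The hypotheses $\Delta\le M^{-\psi(\ell)+\delta}$ and $\Delta\ge\epsilon$ are indistinguishable.*

*(c) If $\ell>\ell^\star$, the hypotheses $\Delta=0$ and $\Delta\ge\epsilon$ are indistinguishable.*

*Parts (b) and (c) hold even when the logger is known to choose actions uniformly. See Appendices A.2–A.4.*

Testing for a zero gap therefore takes $M^{2-\ell^\star+o(1)}$ trajectories. In the boundary case $\ell^\star=1$, the lower bound comes from Proposition 4(c) below. The table lists some values of the exponent.

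| Class | Exponent $2-\ell^\star$ | $T=2$ | $T=3$ | $T\to\infty$ |
|---|---|---|---|---|
| Unique actions, any $k,A$ | $\frac32-\frac1{2(T-1)}$ | $1$ | $5/4$ | $3/2$ |
| General, $k=A=2$ | $\frac32-\frac1{2^{T+1}-4}$ | $5/4$ | $17/12$ | $3/2$ |
| General, $k=A=3$ | $\frac53-\frac2{3^{T+1}-9}$ | $14/9$ | $59/36$ | $5/3$ |

By (b), no valid lower confidence bound exceeds $M^{-\psi(\ell)+\delta}$ with probability above $\alpha+o(1)$ on all models with $\Delta\ge\epsilon$. Algorithm 1 thus attains the best exponent at each sample size, without being told whether optimal actions are unique. With unique actions, $\psi(\ell)=(T-1)\ell$, so the best bound is
$$(n/M^2)^{T-1}M^{o(1)}.$$
Each additional period shrinks the gap that can be certified by a factor of about $n/M^2$.

**Where the exponents come from.** A typical state has $m\approx n/M$ logged transitions. A *collision* consists of $h_{t+1}$ transitions that look identical at runtime, but whose hidden values cannot all be served by one continuation. In the hardest models, a given runtime state and action produce about $p_t=M(m/M)^{h_{t+1}}$ collisions.

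Ruling out every runtime policy requires a collision after each near-optimal action sequence. There are up to $b^t$ such sequences at depth $t$. The number of initial states that carry a complete tree is therefore about
$$M\prod_t\min(1,p_t)^{b^t}=M^{1-\Gamma(\ell)}.$$
Accounting for the probability of following these trees gives $\psi$.

### 3.2 Long Horizons

The constants in Theorem 2 grow quickly with $T$. Under marginal coverage, the same test has polynomial dependence on the horizon.

**Theorem 3 (Finite-sample power).** *Suppose $\mu_t(s,a)\ge\underline\mu$ for every action and every state that some policy can reach at time $t$. Let $h=h_2$, so that $h=2$ under (Un) and $h\le k$ in general. Let $0<\epsilon\le1$ and $\theta=\min\{\epsilon/(3T),g_0\}$. There is a universal constant $C$ such that, if*
$$n\ge\frac{C\iota}{\underline\mu}\Big(\frac{T^4}{\theta^2}+\frac{k^{h+5}T^2M^{1-1/h}}{\epsilon}\Big),$$
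*then the test rejects with probability at least $1-\alpha$ whenever $\Delta\ge\epsilon$. See Appendix A.5.*

The models used for Theorem 2(c) have $\underline\mu\asymp1/M$, and $\ell^\star-1/h\to0$ as $T\to\infty$. No smaller power of $M$ can therefore hold for all horizons.

### 3.3 Comparison with Policy Learning

The following elementary facts supply the benchmark. Part (a) is the usual simulation bound, and part (b) is in the spirit of the lower bound of Lee et al. (2023).

**Proposition 4 (Learning is quadratic).** *Fix $T,k,A,\eta$.*

*(a) In the general class, planning in the empirical model gives a runtime policy with expected regret $O(M/\sqrt n)$ relative to $\pi_X^\star$. It also estimates $\Delta$ with expected error $O(M/\sqrt n)$.*

*(b) For every learner $\hat\pi_X$, some model in the unique-action class has $\Delta=0$ and*
$$\mathbb E[J(\pi^\star)-J(\hat\pi_X)]\ge\tfrac12(1-n/M^2).$$

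*(c) In either class, $\Delta=0$ and $\Delta=1/2$ are indistinguishable if $n=o(M)$. Without (M1), this holds whenever $n=o(M^{T/2})$. See Appendix A.6.*

In the models of (b), the full-information optimum is easily learned once $n\gg M\log M$. For $M\log M\ll n\ll M^2$, the difference between the two learned values can therefore be about $1/2$ or more although $\Delta=0$. No choice of runtime learner prevents this.

## 4. Deciding Which Runtime Confounders to Collect

Suppose $U_t$ has several coordinates, each with a positive collection cost. For a set $\mathcal K$ of coordinates, let $c(\mathcal K)$ be its total cost. Move these coordinates into the runtime state, and let $\Delta_{\mathcal K}$ and $\hat D_{\mathcal K}$ be the resulting gap and statistic. Select
$$\hat{\mathcal K}\in\arg\min\{c(\mathcal K):\hat D_{\mathcal K}=0\}.$$
The full set is always feasible, because an action maximizing $\underline Q_t$ has $\underline g_t=0$.

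**Theorem 5 (Sufficient sets and individual gains).** *Use the asymptotic regime of Theorem 2.*

*(a) For every $n$, with probability at least $1-\alpha/(2n)$,*
$$c(\hat{\mathcal K})\le\min\{c(\mathcal K):\Delta_{\mathcal K}=0\}.$$
*If $\ell<\ell^\star$, then also $\Delta_{\hat{\mathcal K}}<\epsilon$ with probability tending to one, uniformly over the class. If $\ell>\ell^\star$, no selector has both properties with probability tending to one uniformly.*

*(b) Consider the general class with $T=A=2$ and two binary confounders. For every $\ell\in(0,1)$, the hypotheses*
$$\Delta-\Delta_{\{1\}}=0\qquad\text{and}\qquad\Delta-\Delta_{\{1\}}\ge1/10$$
*are indistinguishable. See Appendix A.7.*

The cost guarantee in (a) needs no correction for the number of candidate sets. If $\hat{\mathcal K}$ exceeds the budget, we can conclude at the stated confidence that no affordable set closes the gap exactly. Part (b) concerns the gain from a partial acquisition, which is the quantity behind a go/no-go decision. For that quantity, there is no polynomial saving over learning in the worst case.

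## 5. Discussion

Detecting a runtime gap is polynomially cheaper than measuring it or learning a runtime policy. The saving depends on the horizon and on ties among optimal actions. When ties are allowed, it also depends on the numbers of actions and confounder levels.

Our model is narrower than that of Kim et al. (2026), since we require a finite Markov state. Proposition 4(c) shows that some restriction is needed. Without a bound on $M$, no test has uniform power, and without (M1), the exponent grows with $T$. We have not determined the factors hidden in $M^{o(1)}$ or the sharp dependence on $\epsilon$. The bound $\underline\Delta$ also gives up a constant factor, so plug-in estimation is preferable when $n\gg M^2$.

## Appendix A. Proofs

In asymptotic arguments, constants depend only on the fixed parameters. "With high probability" means with probability tending to one, uniformly over the models considered.

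### A.1 Proof of Theorem 1

Let $\mathcal F_t$ be generated by all trajectories up to and including $A_t$. Given $\mathcal F_t$, the counts $N_t$ are fixed, and the time-$t$ outcomes are independent with the laws of their cells.

Apply Hoeffding's inequality to $R_t+V^\star_{t+1}(S_{t+1})\in[0,T]$. The event
$$\mathcal C=\big\{|\hat r_t+\hat P_tV^\star_{t+1}-Q_t^\star|\le w_t\text{ in every cell}\big\}$$
has probability at least $1-\alpha/(2n)$. On $\mathcal C$, backward induction gives $\underline Q_t\le Q_t^\star\le\overline Q_t$, and hence $\underline g_t\le g_t$.

Take $\pi_X^\star$ deterministic. Let $Z$ be the sum in (2), evaluated at $\pi_X^\star$ and with $g$ in place of $\underline g$. Then $\hat D\le Z$ on $\mathcal C$.

Entrywise, $\mathbb E[\hat P_j\mid\mathcal F_j]\le P_j$. The earlier factors in each product of (2) are $\mathcal F_j$-measurable. Successive conditioning and (1) give $\mathbb EZ\le\Delta$. By Markov's inequality, $\mathbb P(\alpha Z/2>\Delta)\le\alpha/2$. If $\Delta=0$, then $Z=0$ almost surely. Both claims follow. ∎

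### A.2 Witness Trees

This subsection gives a quantitative version of the subset construction for games of incomplete information (Reif, 1984).

Fix $0<\theta\le g_0$, $\zeta>0$, and deterministic sets $\mathcal G_t$ of *regular* states. A *position* at time $t$ is a nonempty set $z\subseteq\mathcal G_t$ whose states share one runtime state. For an action $a$, put
$$f_{z,a}(s')=\max_{s\in z}P_t(s'\mid s,a).$$

We define families $\mathcal L_t$ of *losing* positions backward in time. Given $\mathcal L_t$ and a function $f\ge0$, let
$$\phi_t(f,x)=\max\Big\{\min_{s\in z}f(s):z\in\mathcal L_t\text{ has runtime state }x\Big\},\qquad\Phi_t(f)=\sum_x\phi_t(f,x).$$
An empty maximum is zero, and $\Phi_{T+1}=0$. At a time-$t$ position $z$, an action $a$ is

- *costly* if $g_t(s,a)\ge\theta$ for some $s\in z$;
- *blocked* if it is not costly and $\Phi_{t+1}(f_{z,a})\ge\zeta$;
- *refuted* if it is costly or blocked.

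A position belongs to $\mathcal L_t$ if it has at most $h_t$ states and every action is refuted there. An action refuted at $z$ is also refuted at every position containing $z$. Write $h=h_2$.

**Lemma 6 (Few losing positions imply a small gap).** *Let $\chi=\sup_\pi\mathbb P_\pi(S_t\notin\mathcal G_t\text{ for some }t)$. If $\Phi_1(\mu_1)<\zeta$, then*
$$\Delta\le T\theta+T^2k^{h+1}\zeta+T\chi.$$

*Proof.* Call a position *clear* if it contains no losing position. We first show that a clear position $z$ has an action that is not refuted at any subset of size at most $h_{t+1}$.

In the general case, suppose each action were refuted at such a subset. The union of these subsets has size at most $\min\{k,Ah_{t+1}\}=h_t$. It would be losing, a contradiction.

Under (Un), each subset of size at most two has an unrefuted action. Since $\theta\le g_0$, that action is the unique optimal action of each of its states. All states of $z$ therefore share an optimal action, and it has the required property.

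Denote the action just found by $a(z)$. It has disadvantage below $\theta$ throughout $z$. We also have
$$\Phi_{t+1}(f_{z,a(z)})\le\sum_{z_0\subseteq z,\ 1\le|z_0|\le h_{t+1}}\Phi_{t+1}(f_{z_0,a(z)})\le k^h\zeta.\tag{3}$$
For the first inequality, fix $x'$ and a losing position attaining $\phi_{t+1}(f_{z,a(z)},x')$. It has at most $h_{t+1}$ states. Choosing a maximizing parent for each gives a set $z_0$ that attains the same value.

Now define a runtime policy. Start with $f_1=\mu_1$. On observing $X_t=x$, form
$$z_t=\{(x,u)\in\mathcal G_t:f_t(x,u)>\phi_t(f_t,x)\}.$$
By the definition of $\phi_t$, this set is empty or clear. If it is clear, play $a(z_t)$ and set $f_{t+1}=f_{z_t,a(z_t)}$. If it is empty, act arbitrarily from then on.

Let $\sigma$ be the first time at which $S_t\notin z_t$. Given any past with $\sigma\ge t$, the law of $S_t$ is pointwise at most $f_t$. The conditional probability that $S_t\in\mathcal G_t\setminus z_t$ is therefore at most $k\Phi_t(f_t)$. This is at most $k^{h+1}\zeta$, by the hypothesis for $t=1$ and by (3) otherwise. Hence
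$$\mathbb P(\sigma\le T)\le Tk^{h+1}\zeta+\chi.$$
Before $\sigma$, each disadvantage is below $\theta$. From $\sigma$ on, their conditional expected sum is at most $V^\star_\sigma(S_\sigma)\le T$. Apply (1). ∎

Suppose $a$ is blocked at the time-$t$ position $z$. A *draw* from $(z,a)$ consists of a uniform parent $s\in z$, a successor $s'\sim P_t(\cdot\mid s,a)$, and an independent uniform variable.

**Lemma 7 (Equal-probability slots).** *Let $q=\zeta/(2k^2M)$. There are $M$ slots, each consisting of a target in $\mathcal L_{t+1}$ and $h_{t+1}$ events for a draw, with the following properties.*

1. *All $Mh_{t+1}$ events are disjoint and have probability $q$.*
2. *The successor is constant on each event. The successors for a slot are exactly the states of its target.*
3. *The fraction of slots whose target contains $s'$ is at most $2f_{z,a}(s')/\zeta$.*

*Proof.* For each $x'$, write $\phi=\phi_{t+1}(f_{z,a},x')$. Create $\lfloor2M\phi/\zeta\rfloor$ slots with a common target attaining this maximum. Since $\Phi_{t+1}(f_{z,a})\ge\zeta$, there are at least $2M-M$ slots in total. Keep $M$ of them.

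Assign each slot's $h_{t+1}\le k$ events to the states of its target, using every state. Each such state must supply total probability at most $(2M\phi/\zeta)kq=\phi/k$. A draw reaches it with at least this probability, so the uniform variable can be used to form disjoint events. Property 3 holds because $\phi\le f_{z,a}(s')$ on the target. ∎

A slot is *complete* in a batch of draws if each of its events occurs.

A *witness tree* has a root in $\mathcal L_1$. For each time-$t$ position $z$ in the tree and each action $a$ blocked there, it has a *branch* to a child in $\mathcal L_{t+1}$. For every state $s'$ of the child, the branch has a marked transition $(s,a,s')$ with $s\in z$.

We address a branch by the action sequence leading to it. Under (Un), at most one action at a position is not costly. In both cases, there are thus at most $b^t$ branches at time $t$.

**Lemma 8 (Every policy errs on a witness tree).** *Given a witness tree and a deterministic runtime policy, there is a path $(s_1,a_1,\dots,s_t,a_t)$ that follows the policy and has these properties:*

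- *$s_1$ lies in the root;*
- *for $j<t$, the transition $(s_j,a_j,s_{j+1})$ is marked at branch $a_{1:j}$;*
- *$s_t\in\mathcal G_t$ and $g_t(s_t,a_t)\ge\theta$.*

*Proof.* Follow the policy down the tree, using the runtime state of each position. Continue while its action is blocked. Every action is refuted and none is blocked at time $T$, so a costly action is reached. Choose a state at which it is costly and trace marked transitions back to the root. ∎

**Reading draws from the logs.** Shuffle the logged successors in each cell uniformly and independently. Extend each list infinitely with fresh samples from that cell's kernel. Given $\mathcal F_t$ and all earlier lists, the time-$t$ lists are independent and i.i.d. with their respective laws. This conditional law does not depend on the past, so all the lists are mutually independent. A draw is implemented by choosing the parent and reading the next unused entry of its list. This device is used only in the analysis.

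### A.3 Proof of Theorem 2(a)

**Step 1: Regular states.** Call $s$ *rare* at time $t$ if $\mu_t(s)<1/(M\log M)$. Chernoff's inequality gives, with high probability,
$$N_t(s,a)\ge n\eta\mu_t(s)/2,\qquad\hat\mu_1(s)\ge\mu_1(s)/2\tag{4}$$
at all states that are not rare at the relevant time. These counts are at least $M^{1-\ell-o(1)}$.

Define deterministic functions by $\omega_{T+1}=0$ and
$$\omega_t(s)=\begin{cases}T,&s\text{ rare},\\ \min\{T,\ 1/\log M+\max_aP_t\omega_{t+1}(s,a)\},&\text{otherwise}.\end{cases}$$
By Hoeffding's inequality, with high probability
$$2w_t+|(\hat P_t-P_t)\omega_{t+1}|\le1/\log M$$
in all cells whose state is not rare. Backward induction then gives $\overline Q_t-\underline Q_t\le\omega_t$. On $\mathcal C$, it follows that $\underline g_t\ge g_t-2\omega_t$.

Overlap implies
$$\sum_s\mu_t(s)\omega_t(s)\le\frac{Tk+1}{\log M}+\eta^{-1}\sum_s\mu_{t+1}(s)\omega_{t+1}(s),$$
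so all these averages are $o(1)$. Set $\theta=\min\{\epsilon/(3T),g_0\}$ and
$$\mathcal G_t=\{s:\mu_t(s)\ge\zeta/M,\ \omega_t(s)\le\theta/4\}.$$
Every policy has state probabilities at most $\eta^{-T}\mu_t$. Hence $\chi\le T\eta^{-T}(k\zeta+o(1))$. Choose a sufficiently small constant $\zeta$. Since $\Delta\ge\epsilon$, Lemma 6 forces $\Phi_1(\mu_1)\ge\zeta$ for large $M$.

Let $\mathcal E$ be the event that (4) holds and $\underline g_t\ge g_t-\theta/2$ at all regular states. It depends only on the data and has high probability.

**Step 2: Growing witness trees.** Define
$$m=\frac{n}{M\log^2M},\qquad p_t=M(1-e^{-mq})^{h_{t+1}}=M^{1-h_{t+1}\ell+o(1)},\qquad r_t=\lceil p_t/2\rceil.$$
Since $h_{t+1}\ge2$ for $t<T$, we have $r_t\le m$ for large $M$.

Make $M$ attempts to grow a tree, processing them together one time step at a time. In each attempt, choose $x$ with probability $\phi_1(\mu_1,x)/\Phi_1(\mu_1)$ and take a maximizing position as the root. The root contains a given state $s$ with probability at most $\mu_1(s)/\zeta$.

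At each required time-$t$ branch, take a Poisson$(m)$ number of unused draws. If fewer than $r_t$ slots are complete, the attempt fails. Otherwise choose a complete slot uniformly, use its target as the child, and mark one draw from each of its events.

The attempts use disjoint list entries and are i.i.d. The number of complete slots in a batch is binomial with mean $p_t$. By the Paley–Zygmund inequality, it is at least $r_t$ with probability at least $\min(1,p_t)/8$. Each attempt therefore succeeds with probability at least
$$\rho=\prod_{t<T}\big(\min(1,p_t)/8\big)^{b^t}=M^{-\Gamma(\ell)+o(1)}.$$
Since $\Gamma(\ell)<1$, we have $M\rho\to\infty$. With high probability, at least $M\rho/2$ attempts succeed.

**Step 3: The attempts use only logged transitions.** Let $v_t(s)$ be the expected number of time-$t$ positions containing $s$ in one attempt. By symmetry, a chosen slot is uniform over the $M$ slots. Lemma 7 gives
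$$v_{t+1}(s')\le\frac2\zeta\sum_{s,a}v_t(s)P_t(s'\mid s,a).$$
Using overlap and $v_1\le\mu_1/\zeta$, we obtain $v_t\le(2/(\zeta\eta))^t\mu_t$.

Each attempt contributes at most $A^T$ positions at time $t$, and $M\mu_t(s)\ge\zeta$ on $\mathcal G_t$. By Chernoff's inequality and a union bound, with high probability each regular $s$ occurs in at most $CM\mu_t(s)\log M$ positions over all attempts.

Given these positions, the number of entries read from any list of $s$ is Poisson with mean at most $m$ times their number. With high probability, every such number is at most
$$2CmM\mu_t(s)\log M=2Cn\mu_t(s)/\log M.$$
By (4), this is less than $N_t(s,a)$ for large $M$.

Let $G$ count the successful attempts whose marked transitions are all logged. We have shown that $G\ge M\rho/2$ with high probability.

**Step 4: From trees to the statistic.** Condition on the data $\mathcal D$, and suppose $\mathcal E$ holds. The policy $\hat\pi$ minimizing (2) is now fixed.

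Fix an attempt and a branch address at time $j$, and condition also on the construction at earlier times. The list indices read by this branch are independent of the time-$j$ shuffles. Their expected number is at most $m$. A particular logged transition in cell $(j,s,a)$ thus enters the batch with probability at most $m/N_j(s,a)$.

That transition belongs to at most one slot. Given the batch, it is therefore marked with probability at most $1/r_j$. Summing over logged transitions shows that the branch marks a logged transition $(s,a,s')$ with conditional probability at most
$$\frac m{r_j}\hat P_j(s'\mid s,a).$$

A fixed path with $s_1\in\mathcal G_1$ consequently starts in the root and is marked in the manner of Lemma 8, using logged transitions, with probability at most
$$\frac{2\hat\mu_1(s_1)}\zeta\prod_{j<t}\frac m{r_j}\hat P_j(s_{j+1}\mid s_j,a_j).$$
Every attempt counted by $G$ contains such a path that follows $\hat\pi$ and ends with $\underline g_t\ge\theta/2$. Summing over these paths and using $m/r_j\ge1$ gives
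$$\mathbb E[G\mid\mathcal D]\le\frac{4M}{\zeta\theta}\,\hat D\prod_{t<T}\frac m{r_t}.$$

By the conditional Markov inequality, $G\le(\log M)\,\mathbb E[G\mid\mathcal D]$ with high probability. Combining this with Step 3 yields
$$\hat D\ge\frac{\zeta\theta\rho}{8\log M}\prod_{t<T}\frac{r_t}m=M^{-\psi(\ell)+o(1)},$$
because $r_t/m=M^{-\min\{(h_{t+1}-1)\ell,\,1-\ell\}+o(1)}$. ∎

### A.4 Proof of Theorem 2(b) and (c)

We construct a null prior and an alternative prior on models, and show that they generate nearly the same data.

**Step 1: Matching moments.** Put
$$\lambda=\frac{n\log M}{M^2},\qquad m=\lambda M,\qquad L=\lceil\log M\rceil,\qquad\beta=2L^2\lambda.$$
Then $m=M^{1-\ell+o(1)}$, $\beta=M^{-\ell+o(1)}$, and $\beta^2=o(\lambda)$.

Markov's polynomial inequality states that $\|f'\|_\infty\le2L^2\|f\|_\infty$ on $[0,1]$ for polynomials of degree at most $L$. On this space, the functional $f\mapsto f(\lambda)-f(0)$ therefore has norm at most $\beta$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\tau$ on $[0,1]$ with $\|\tau\|\le\beta$.

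Fix $2\le d\le k$. The measures $\delta_{\lambda\mathbf1}$ and $(\delta_0+\tau)^{\otimes d}$ agree on polynomials of total degree at most $L$. Let $\kappa$ be the sum of the terms in the latter product that have at least two factors $\tau$. Then
$$\|\kappa\|\le2^d\beta^2,\qquad|\kappa|\big((0,1]^d\big)\le\beta^d.$$
The second bound holds because only $\tau^{\otimes d}$ can charge $(0,1]^d$.

In the terms with one factor $\tau$, replace it by $\delta_\lambda-\delta_0$. Rearranging shows that the positive measures
$$\delta_{\lambda\mathbf1}+(d-1)\delta_{\mathbf0}+\kappa^-\qquad\text{and}\qquad\sum_{u=1}^d\delta_{\lambda e_u}+\kappa^+$$
have the same moments through degree $L$. Their common mass lies between $d$ and $d+O(\beta^2)$. Normalize them to obtain $\nu_1^d$ and $\nu_0^d$, respectively. These laws of a vector $\xi\in[0,1]^d$ satisfy
$$\mathbb E_{\nu_i^d}\,\xi(u)\sim\frac\lambda d,\qquad\mathbb E_{\nu_1^d}\min_u\xi(u)\sim\frac\lambda d,\qquad\nu_0^d\big((0,1]^d\big)\le\beta^d.\tag{5}$$

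Given $\xi$, draw independent Poisson$(\xi(u))$ counts. Expand the exponential in their joint mass function. Terms of degree at most $L$ cancel between the two mixtures. Their total variation distance is thus at most
$$\sum_{j>L}\frac{(2k)^j}{j!},\tag{6}$$
which is smaller than every fixed negative power of $M$.

**Step 2: The models.** We use $M$ *ordinary* runtime states and one absorbing *winning* state. Replacing $M$ by $M-1$ changes no exponent. The logger is uniform. Initially, $X_1$ is uniform over the ordinary states, and $U_1$ is independent and uniform on $[h_1]$. At ordinary states, $U_t\in[h_t]$.

For the general class, choose sets $I_{t,a}\subseteq[h_t]$ of size $h_{t+1}$ whose union over $a$ is $[h_t]$. This is possible because $h_{t+1}\le h_t\le Ah_{t+1}$. Rewards before time $T$ are zero.

For the unique-action class, let $I_{t,a}=\{1,2\}$ and $R_t=\mathbb 1\{A_t=1\}$ for $t<T$. Let $I_{T,1}=\{2\}$, $I_{T,2}=\{1\}$, and $I_{T,a}=\{1,2\}$ for $a>2$.

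In both classes, the final reward is $\mathbb 1\{U_T\notin I_{T,A_T}\}$ at an ordinary state and one at the winning state.

For $t<T$, fix bijections $I_{t,a}\to[h_{t+1}]$, written $u\mapsto u'$. Under prior $i\in\{0,1\}$, draw independent vectors $\xi_{t,x,a,x'}\sim\nu_i^{h_{t+1}}$ for all ordinary $x,x'$. From $(x,u)$, action $a$ leads to the winning state if $u\notin I_{t,a}$. Otherwise,
$$P_t(x',u'\mid x,u,a)=\frac{\xi_{t,x,a,x'}(u')}{Z_{t,x,a}(u')},\qquad Z_{t,x,a}(u')=\sum_{x'}\xi_{t,x,a,x'}(u').$$

Unused states copy the outcome laws of an ordinary state. In the unique-action class, this includes the winning state, which cannot be reached. There $V_t^\star=T-t+1$ everywhere, and (Un) holds with margin one.

By (5) and Chernoff's inequality, with high probability every sum of $\xi_{t,x,a,x'}(u')$ over $x'$, and every such sum over $x$, equals $(1+o(1))m/h_{t+1}$. Induction then gives $\mu_t(x,u)\asymp1/M$ for all ordinary $x$ and $u\in[h_t]$. On the exceptional event, use any fixed model in the class.

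Call the actions $1,\dots,b$ *admissible* at times $t<T$. A full-information policy can use admissible actions and obtain $R_T=1$ surely. Hence
$$\min_{\pi\in\Pi_X}\mathbb P_\pi(R_T=0)\le\Delta\le\min_{\pi\in\Pi_X\text{ admissible}}\mathbb P_\pi(R_T=0).\tag{7}$$

**Step 3: The data are indistinguishable.** For every coordinate of every vector $\xi$, draw an independent Poisson count with that mean. There are $O(M^2)$ independent vectors. By (6), the laws of the entire count array under the two priors differ by $o(1)$ in total variation.

For each $(t,x,a,u')$, list the successors $x'$ with these multiplicities in random order. Given the model, this is an i.i.d. sample from the corresponding kernel, with independent Poisson$(Z_{t,x,a}(u'))$ length. Generate $n$ trajectories by reading successive entries of these lists. All other parts of the model are known, so this simulation uses only the counts.

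Extending the lists infinitely would give exactly the logged-data law. With high probability, each list has length $\Omega(m)$, while the trajectories request $O(n/M)=O(m/\log M)$ entries from it. The simulation therefore agrees with the true data with high probability. The two mixture laws of the logs are within $o(1)$ in total variation.

**Step 4: The alternative has a large gap.** Under prior 1, (5) and Chernoff's inequality give, with high probability,
$$\sum_{x'}\min_{u'}\frac{\xi_{t,x,a,x'}(u')}{Z_{t,x,a}(u')}\ge1-o(1)\qquad\text{for all }t,x,a.\tag{8}$$

Fix a deterministic runtime policy. For a runtime history consisting of ordinary states, let $W_t(u)$ be its joint probability with $U_t=u$. Consider the sum of $\min_{u\in[h_t]}W_t(u)$ over these histories.

This sum is initially $1/h_1$. By (8), each transition preserves at least a $1-o(1)$ fraction of it. At time $T$, every action fails for at least one hidden value. The policy's failure probability is therefore at least $(1-o(1))/h_1$. Since $\epsilon<1/k\le1/h_1$, (7) gives $\Delta\ge\epsilon$ for large $M$.

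**Step 5: The null has a small or zero gap.** Work under prior 0. Call $(t,x,a,x')$ an *ambiguous edge* if all coordinates of its vector $\xi$ are positive.

After traversing any other edge, a policy that knows the model can exclude one value of $U_{t+1}$. It can then win surely. Before time $T$, it chooses an admissible action whose set $I$ contains the excluded value. This leads to the winning state or to a new excluded value. At time $T$, it chooses an action whose set is the excluded singleton.

Put $\bar p_t=M\beta^{h_{t+1}}=M^{1-h_{t+1}\ell+o(1)}$. By (5), with high probability every $(t,x,a)$ has at most $C(\bar p_t+\log M)$ ambiguous edges. Each has transition probability $O(1/m)$. From any ordinary full state, the probability of an ambiguous transition is thus at most
$$C(\bar p_t+\log M)/m=M^{-\min\{(h_{t+1}-1)\ell,\,1-\ell\}+o(1)}.\tag{9}$$

Let $\mathcal T_T$ contain all ordinary runtime states. For $t<T$, put $x\in\mathcal T_t$ if each admissible action has an ambiguous edge from $x$ into $\mathcal T_{t+1}$. By backward induction, an admissible runtime policy wins surely from every $x\notin\mathcal T_t$.

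Write $y_t=|\mathcal T_t|/M$. The vectors for different actions and times are independent, so
$$\mathbb E[y_t\mid\text{vectors at later times}]\le(\bar p_ty_{t+1})^b.$$
By Markov's inequality, with high probability $y_t\le(\log M)(\bar p_ty_{t+1})^b$ for all $t<T$.

Since $h_t$ is nonincreasing, the times with $h_{t+1}\ell>1$ form an initial segment $1,\dots,t_0$, possibly empty. Iterating from $y_{t_0+1}\le1$ gives
$$y_1\le M^{o(1)}\prod_{t\le t_0}\bar p_t^{\,b^t}=M^{-\Gamma(\ell)+o(1)}.$$

If $X_1\in\mathcal T_1$, play action 1 until the winning state is reached or a nonambiguous edge is traversed. Failure requires $T-1$ ambiguous transitions. By (7) and (9), with high probability
$$\Delta\le M^{-\psi(\ell)+o(1)}.$$
If $\ell>\ell^\star$, then $\Gamma(\ell)>1$ and $y_1<1/M$ for large $M$. In that case $\mathcal T_1$ is empty and $\Delta=0$.

Each prior thus puts probability $1-o(1)$ on its stated hypothesis. Step 3 proves (b) and (c). ∎

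### A.5 Proof of Theorem 3

Take $\mathcal G_t$ to be the reachable states, so that $\chi=0$. Set $\zeta=\epsilon/(3T^2k^{h+1})$. Lemma 6 shows that $\mathcal L_1$ is nonempty.

For sufficiently large $C$, all reachable cells have $N_t\ge n\underline\mu/2$ except with probability $\alpha/8$. Logged successors are reachable. Backward induction therefore gives
$$\overline Q_t-\underline Q_t\le2T^2\sqrt{\iota/(n\underline\mu)}\le\theta/4$$
at reachable states. On $\mathcal C$, every disadvantage of at least $\theta$ at these states then has $\underline g_t\ge\theta/2$.

Fix a losing position $z$ and a blocked action $a$. Let $y=hM^{-1/h}$. In a Poisson$(y/q)$ batch, the slots are independently complete, each with probability at least
$$(1-e^{-y})^h\ge(1+1/y)^{-h}\ge1/(eM).$$
Some slot is thus complete with probability at least $0.3$.

Take $\lceil C_1h\iota\rceil$ batches, starting from the beginnings of the lists for each pair $(z,a)$. There are at most $TMk^hA$ pairs. For a sufficiently large universal $C_1$, every pair obtains a complete slot except with probability $\alpha/8$.

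The total number of draws for one pair is Poisson with mean
$$O\big(\iota k^{h+5}T^2M^{1-1/h}/\epsilon\big).$$
This is at most $n\underline\mu/4$ when $C$ is large. Another union bound shows that no pair uses more than $n\underline\mu/2$ draws, except with probability $\alpha/8$.

On these events and $\mathcal C$, the logs contain a witness tree, and every state in its root has $\hat\mu_1>0$. Lemma 8 supplies a positive term in (2) for every policy. Hence $\hat D>0$. The total failure probability is at most $\alpha$. ∎

### A.6 Proof of Proposition 4

**(a)** Let $\hat J$ denote value in the empirical model, and let $\bar r_t$ be the true mean reward. Telescoping and overlap give, for all policies simultaneously,
$$|\hat J(\pi)-J(\pi)|\le T\|\hat\mu_1-\mu_1\|_1+\eta^{-T}\sum_{t,s,a}\mu_t(s,a)\big(|\hat r_t-\bar r_t|+T\|\hat P_t-P_t\|_1\big)(s,a).$$
The first term has expectation $O(\sqrt{M/n})$. Each cell error has expectation $O(\sqrt{M/(n\mu_t(s,a))})$. By Cauchy–Schwarz, the whole bound has expectation $O(M/\sqrt n)$. Both claims follow.

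**(b)** Let the $X_t$ be independent and uniform, and let the logger be uniform. Set $U_t=1$ for $t<T$ and $U_T=F(X_{T-1},X_T)$, where $F$ is a uniformly random function into $\{1,2\}$. Let $R_t=\mathbb 1\{A_t=1\}$ for $t<T$, and $R_T=\mathbb 1\{A_T=U_T\}$. Unused states copy used ones.

For every $F$, condition (Un) holds and $\Delta=0$. A new pair $(X_{T-1},X_T)$ is absent from the logs with probability at least $1-n/M^2$. Its label is then a fair coin given the logs and the runtime history. Averaging over $F$ proves the claim.

**(c)** Compare this mixture with the model in which $U_T$ is a fresh fair coin. That model has gap $1/2$. The two data sets can be coupled to agree unless a pair $(X_{T-1},X_T)$ repeats, which has probability at most $n^2/M^2$. Without (M1), let $F$ depend on all of $X_{1:T}$. The probability of a repeat is then at most $n^2/M^T$. ∎

### A.7 Proof of Theorem 5

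**(a)** The event $\mathcal C$ does not depend on $\mathcal K$. On this event, Appendix A.1 gives $\hat D_{\mathcal K}=0$ almost surely for every set with $\Delta_{\mathcal K}=0$. This proves the cost bound.

Collecting a set multiplies $M$ by a constant and cannot increase $k$, so it cannot increase $\Gamma$. If only one hidden level remains, the gap is zero. Apply Theorem 2(a) to each of the finitely many other sets. With high probability, every set with $\Delta_{\mathcal K}\ge\epsilon$ has $\hat D_{\mathcal K}>0$ and is excluded.

Conversely, a selector with both properties returns the empty set when $\Delta=0$, and a nonempty set when $\Delta\ge\epsilon$. Theorem 2(c) rules this out for $\ell>\ell^\star$.

**(b)** Start from the unique-action construction of Appendix A.4 with $T=A=2$, and call its hidden bit $U^{(2)}$. Remove the first-period reward and add an independent, static fair bit $U^{(1)}\in\{0,1\}$. Redirect the second action at time 1 to a new runtime state. At that state, either action earns a Bernoulli$(\frac34U^{(1)})$ final reward.

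These logs can be simulated from those of the original construction. The two mixture laws therefore remain within $o(1)$ in total variation.

Let $v(x)\ge1/2$ be the best probability of guessing $U^{(2)}$ after action 1 at $x$. Without $U^{(1)}$, the second action is worth $3/8$ and is never preferred. With $U^{(1)}$, it is worth zero or $3/4$, each with probability one half. Thus
$$\Delta-\Delta_{\{1\}}=\frac1{2M}\sum_x\big(\tfrac34-v(x)\big)_+.$$
Under prior 0, (9) gives $v(x)=1-o(1)$ uniformly, so the gain is exactly zero. Under prior 1, (8) gives $v(x)=1/2+o(1)$ uniformly, so the gain is $1/8-o(1)$. Both statements hold with high probability, which proves the claim. ∎
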